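# A Monotonicity Proof of Convergence for the Generalized Bradley-Terry Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Lin, and Weng estimate individual skills from team results by a cyclic fixed-point algorithm. Their main theorem assumes that each individual, playing alone, has won games that together involve everyone. It states that every limit point of the algorithm is then positive and stationary. We give a short, self-contained proof of this theorem. The key observation is that an individual's updated skill is an increasing function of that individual's current skill, so an update cannot step across a zero of the corresponding partial derivative. No majorizing function or convexity inequality is needed.

## 1 Introduction

In the Bradley-Terry model [1], an individual of skill $p_i$ defeats one of skill $p_j$ with probability $p_i/(p_i+p_j)$. Huang, Lin, and Weng [4] extend the model to disjoint teams $I^+,I^-\subset\{1,\dots,k\}$ by adding skills:

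$$
P(I^+\text{ beats }I^-)=\frac{p(I^+)}{p(I^+\cup I^-)},\qquad\text{where } p(A)=\sum_{j\in A}p_j. \tag{1}
$$

Their applications include ranking doubles players and obtaining multi-class probabilities from error-correcting codes.

For games between two individuals, iterative maximization of the likelihood goes back to Zermelo [10] and Ford [3], and shorter analyses appear in [6, 7]. For teams, [4] gives an algorithm that changes one skill at a time, and states its convergence as Theorem 1. The proof is omitted there. The journal version [5] supplies one, in which most of the computation goes into showing that each update improves the likelihood. That step uses majorizing functions, as in [6]. The same update formula can also be derived from an EM construction with latent variables [2].

In this paper, we prove Theorem 1 of [4], under its original assumption and from any positive starting point, without either construction. Section 2 reads the improvement directly from the update formula, and Section 3 finishes with a standard limit-point argument. These two sections use only elementary calculus and quote no earlier result. Section 4 compares the proof with its predecessors.

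## 2 The Model and Its Monotone Update

In the data of [4], team $I_i^+$ beats team $I_i^-$ a total of $r_i\ge0$ times and loses $r_i'\ge0$ times, for $i=1,\dots,m$. The two teams are nonempty and disjoint, with union $I_i$. We record these data as the triples $(I_i^+,I_i,r_i)$ and $(I_i^-,I_i,r_i')$, and discard those whose last entry is zero. Each remaining triple $(W,I,w)$ is an *outcome*, with winners $W$, participants $I$, and weight $w>0$. The weights need not be integers.

The negative log likelihood of (1) is a sum over outcomes,

$$
l(p)=\sum_{(W,I,w)} w\log\frac{p(I)}{p(W)}, \tag{2}
$$

to be minimized over probability vectors. Every term of (2) is nonnegative, and rescaling $p$ does not change $l$. For $p>0$, define

$$
u_s(p)=\sum_{(W,I,w):\,s\in W}\frac{w\,p_s}{p(W)},\qquad
v_s(p)=\sum_{(W,I,w):\,s\in I}\frac{w}{p(I)},\qquad
g_s(p)=\frac{u_s(p)}{v_s(p)}. \tag{3}
$$

If $s$ belongs to some winning team, as Assumption 1 in Section 3 will guarantee, these functions are positive and continuous. In this notation, Algorithm 2 of [4] reads as follows.

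**Algorithm 1**

1. Choose any $p^0>0$.
2. For $t=0,1,\dots$, take $s=(t\bmod k)+1$ and set $p^{t+1}=T_s(p^t)$. Here $T_s(p)$ is obtained from $p$ by replacing $p_s$ with $g_s(p)$ and then rescaling to sum one.

Differentiating (2) gives

$$
\frac{\partial l(p)}{\partial p_s}=v_s(p)-\frac{u_s(p)}{p_s}=\frac{v_s(p)}{p_s}\,\bigl(p_s-g_s(p)\bigr). \tag{4}
$$

Thus, when this derivative is zero, $T_s$ only normalizes $p$. In [4] the algorithm stops once the whole gradient vanishes. We let it run forever, since the normalized iterates are constant from then on.

**Lemma 1** *Let $p>0$, and let $s$ belong to some winning team. If $\partial l(p)/\partial p_s\ne0$, then $l(T_s(p))<l(p)$.*

**Proof.** Fix the other coordinates, and write $f(x)$ and $g(x)$ for $l$ and $g_s$ as functions of the $s$th coordinate $x>0$. The terms of $u_s$ have the form $wx/(x+c)$ and those of $v_s$ have the form $w/(x+d)$, with $c,d\ge0$. The former are nondecreasing and the latter are decreasing, so $g$ is increasing.

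The update moves $x$ from $a=p_s$ to $b=g(a)$. By (4), $f'(x)$ has the sign of $x-g(x)$. Hence $b\neq a$, and

$$
\begin{aligned}
a<x<b&\ \Longrightarrow\ g(x)>g(a)=b>x\ \Longrightarrow\ f'(x)<0,\\
b<x<a&\ \Longrightarrow\ g(x)<g(a)=b<x\ \Longrightarrow\ f'(x)>0.
\end{aligned}
$$

In both cases $l(T_s(p))=f(b)<f(a)=l(p)$. ∎

## 3 Convergence of Algorithm 1

Assumption 1 of [4] asks that the games won by any one individual alone together involve all individuals. In terms of outcomes, it is the following condition.

**Assumption 1** *For all $s,j\in\{1,\dots,k\}$, some outcome has $W=\{s\}$ and $j\in I$.*

In particular, every individual belongs to a winning team, so all iterates are defined and positive. They lie in the compact probability simplex for $t\ge1$, so limit points exist.

**Theorem 1** *Under Assumption 1, every limit point $p^*$ of Algorithm 1 satisfies*

$$
p_s^*>0\quad\text{and}\quad\frac{\partial l(p^*)}{\partial p_s}=0,\qquad s=1,\dots,k.
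$$

*In particular, $p^*$ is a stationary (Karush-Kuhn-Tucker) point of $l$ on the simplex, with all multipliers zero.*

**Proof.** By (4) and Lemma 1, the values $l(p^t)\ge0$ are nonincreasing, so they have a limit $l^*$.

Given a limit point $p^*$, choose $j$ with $p_j^*>0$. For any $s$, take an outcome $(\{s\},I,w)$ with $j\in I$. Keeping only its term in (2) gives

$$
w\log(p_j^t/p_s^t)\le l(p^t)\le l(p^0),
$$

so $p_s^*\ge e^{-l(p^0)/w}p_j^*>0$. Therefore $l$ and all the maps $T_s$ are continuous at every limit point, and $l$ equals $l^*$ there.

Let $\Omega_s$ be the set of limit points of the subsequence of iterates to which $T_s$ is applied, and put $\Omega_{k+1}=\Omega_1$. If $p\in\Omega_s$, then $T_s(p)\in\Omega_{s+1}$ by continuity, so $l(T_s(p))=l^*=l(p)$. Lemma 1 forces $\partial l(p)/\partial p_s=0$, and then $T_s(p)=p$ by (4). Thus $\partial l/\partial p_s$ vanishes on $\Omega_s$, and

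$$
\Omega_1\subseteq\Omega_2\subseteq\dots\subseteq\Omega_k\subseteq\Omega_1.
$$

Every limit point belongs to one of these $k$ sets, hence to all of them, so its whole gradient is zero. ∎

**Remark.** The proof also works under a weaker assumption: *for every nonempty proper subset $S$ of individuals, some outcome has $W\subseteq S$ and $I\not\subseteq S$.* For games between two individuals, this is Ford's condition [3]. Assumption 1 was used only twice, and both uses carry over. First, taking $S=\{s\}$ shows that $s$ belongs to a winning team. Second, if $S=\{s:p_s^*=0\}$ were nonempty, the corresponding term of (2) would tend to infinity along a subsequence converging to $p^*$, contradicting $l(p^t)\le l(p^0)$.

## 4 Relation to Earlier Proofs

The accounts below of the arguments in [3], [5], and [10] are from memory and are restated in our notation. Nothing in Sections 2 and 3 depends on them.

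### 4.1 The Approaches in [5] and [2] for Teams

The closest earlier proof is that of [5], which follows the majorization method of [6]. With the notation of Lemma 1, its descent step can be condensed as follows. The tangent bound for the logarithm and Jensen's inequality give, respectively,

$$
\log\frac{x+d}{a+d}\le\frac{x-a}{a+d},\qquad
\log\frac{x+c}{a+c}\ge\frac{a}{a+c}\log\frac xa .
$$

Apply the first bound to the participants and the second to the winners. Summing over outcomes yields

$$
f(x)\le Q(x):=f(a)+v_s(p)(x-a)-u_s(p)\log(x/a).
$$

One then checks that $Q$ is strictly convex and that its minimizer is the update $b$. This gives $f(b)\le Q(b)<Q(a)=f(a)$. Caron and Doucet [2] reach a multivariate version of $Q$ by introducing exponential and categorical latent variables, and descent then follows from the general EM inequality.

Lemma 1 dispenses with both logarithmic bounds, the construction of $Q$, and its minimization. In their place it uses only that $x/(x+c)$ does not decrease and $1/(x+d)$ decreases. It also explains why no line search is needed: the direction of the update remains a descent direction for the entire step. Majorization has other uses, such as handling simultaneous updates of all skills, but Theorem 1 does not require them.

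The ideas in Section 3 are standard, and we have only arranged them compactly. Excluding the boundary by a likelihood bound goes back to [3, 10]. Combining strict descent with continuity at limit points is the method of [9], also used in [5, 6].

### 4.2 The Approaches in [3] and [10] for Individuals

The idea of following the sign of the derivative along an update is in Ford's treatment of the pairwise model [3]. In that model $u_s$ is constant and $xf'(x)$ is increasing, so it is enough to compare signs at the two ends of the step. Moreover, $g_s$ is then nondecreasing in *every* coordinate, a property whose use goes back to Zermelo [10]. Order-preserving updates have also been used to study coordinate descent for convex problems [8].

Both properties can fail for teams. Let $k=3$, let each individual beat the team of the other two once, and let $\{1,2\}$ beat $\{3\}$ twelve times. Assumption 1 holds. Along $p=(x,1,1)$,

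$$
xf'(x)=\frac{15x}{x+2}-1-\frac{12x}{x+1}.
$$

This tends to $-1$ as $x\to0$, equals $-2$ at $x=1$, and tends to $2$ as $x\to\infty$, so it is not monotone. Also,

$$
g_1(p)=\frac{p_1+p_2+p_3}{15}\left(1+\frac{12p_1}{p_1+p_2}\right),
$$

so $g_1(1,2,1)=20/15<21/15=g_1(1,1,1)$. Raising a teammate's skill can therefore lower one's own update. The property that does survive is the monotonicity of $g_s$ in $p_s$ alone, and Lemma 1 shows that it suffices.

In summary, the convergence theorem of [4] follows from the monotonicity of each update in its own variable, together with a likelihood bound and continuity.
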